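\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}

\begin{document}
\begin{frontmatter}

\title{DREM without Independent Regressor Elements: Annihilation of Time-Reversible Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamic regressor extension and mixing (DREM) with annihilators is known to remove estimation bias when at least half of the regressor elements are independent of the perturbation. We show that no such element is needed if the cross-correlation of the regressor and the perturbation is even in the lag. This covers mutually uncorrelated sensor noises of unknown spectra with unknown static crosstalk. In this class, either the $n$ parameters are not identifiable, or almost any $n-1$ first-order filters give an asymptotically unbiased online law. For noisy multiharmonic regressors with any distinct frequencies and almost all amplitudes, we determine exactly how many filters are needed to recover the parameters from the mean Gram matrix. One filter is subject to a matroid parity obstruction, whereas for two or more a dimension count is the only obstruction. Finally, four filters suffice for every stable controllable single-input plant of order at least two with mutually uncorrelated noises on all state and input sensors, if the input is a sufficiently rich multisine uncorrelated with them.
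\end{abstract}

\end{frontmatter}

\section{Introduction}

Many adaptive controllers and observers rely on online estimation of a constant vector $\theta\in\mathbb R^n$ in
\begin{equation}\label{lre}
z(t)=\varphi^\top(t)\theta+w(t),\quad t\ge t_0,
\end{equation}
where $z(t)\in\mathbb R$ and $\varphi(t)\in\mathbb R^n$ are measured and the perturbation $w(t)$ is not. DREM \citep{drem} turns \eqref{lre} into $n$ scalar equations, but does not by itself remove the bias caused by correlation between $\varphi$ and $w$.

In \citet{iv}, this bias is removed for linear plants by instruments generated from an input that is independent of the perturbation. In \citet{src}, the bias-eliminated least-squares idea of \citet{bels} is applied to the general equation \eqref{lre}. With the subscript $f$ denoting the output of the filter $\alpha/(s+\alpha)$, the regressor is duplicated:
\begin{equation}\label{dup}
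\begin{gathered}
z-z_f=\phi^\top\mathcal D\theta+(w-w_f),\\
\phi=\begin{bmatrix}\varphi\\ \varphi_f\end{bmatrix},\quad
\mathcal D=\begin{bmatrix}I_n\\-I_n\end{bmatrix}.
\end{gathered}
\end{equation}
Under rank conditions, an annihilator of $\mathcal D$ then removes the bias if $n$ known elements of $\phi$ are uncorrelated with $w-w_f$. These elements are taken in pairs $(\varphi_i,\varphi_{f,i})$, so half of $\varphi$ has to be independent of $w$. The extended version \citep{gpebo} keeps this requirement. Hence these results do not apply when every sensor is noisy.

However, $\phi$ can also be halved into its raw part and its filtered part. \emph{Which perturbations are annihilated by this second splitting, and how many filters does it need?} We prove the following.

\emph{i}) The splitting annihilates every perturbation whose cross-correlation with $\varphi$ is even. With almost any $n-1$ filter poles it succeeds whenever $\theta$ is identifiable in this class (Theorem~\ref{t1}).

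\emph{ii}) For multiharmonic regressors in sensor noise, its rank condition is necessary for every rule that recovers $\theta$ from the mean Gram matrix of the raw and filtered signals (Theorem~\ref{t2}).

\emph{iii}) For such regressors, with any distinct frequencies and almost all amplitudes, the rank condition is reduced to an exact criterion on the planes and frequencies of the harmonics (Theorem~\ref{t3}). For almost all frequencies this gives the least number of filters in closed form.

\emph{iv}) Four filters suffice for stable controllable single-input plants of any order $n_x\ge2$ with uncorrelated noisy state and input sensors and at least $\lfloor n_x/2\rfloor+2$ input harmonics. No genericity is assumed here (Theorem~\ref{t4}).

Several ingredients are known. Bias elimination is identified with an instrumental variable method in \citet{szs}, and we write the estimator in that form. Cancelling noise by a symmetry of its covariance is used in array processing \citep{prasad}. In \citet{nolte04,nolte06}, imaginary parts of cross-spectra are used because static mixtures of independent sources do not contribute to them. The same mechanism is at work here. In errors-in-variables models, \citet{ad} exploit the phase of the cross-spectrum, and \citet{nghiem} exploit symmetry of the error distribution.

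On the algebraic side, the one-filter case of Theorem~\ref{t3} follows from \citet{lov79}. In \citet{oki}, the non-commutative rank of the same matrices is shown to be attained by a $2\times2$ blow-up with independent entries. A filter bank offers much less freedom, since all its blocks share one amplitude per harmonic. The contrast between one filter and several has a precedent in the theorem of \citet{cover} on covering a graph by matchings.

\section{Problem Statement}

Signals are measurable and extended by zero for $t<t_0$. We write $\langle a\rangle=c$ if
\[
\lim_{T\to\infty}\limsup_{t\to\infty}
\Big\|\frac1T\int_{t-T}^t a(\tau)\,d\tau-c\Big\|=0,
\]
and put $R_{ab}(\tau)=\langle a(t)b^\top(t-\tau)\rangle$. The mean is shift invariant. It vanishes on decaying signals and on derivatives of bounded signals. Two signals are \emph{uncorrelated} if $R_{ab}\equiv0$. The assumptions are:
\begin{enumerate}
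\item[\textbf{A1)}] $\varphi$ and $w$ are bounded, and $R_{\varphi\varphi}(\tau)$, $R_{\varphi w}(\tau)$ exist for all $\tau$;
\item[\textbf{A2)}] (time reversibility) $R_{\varphi w}(\tau)=R_{\varphi w}(-\tau)$ for almost all $\tau$.
\end{enumerate}

The main example is the measurement model
\begin{equation}\label{eiv}
\varphi=\varphi_*+v,\quad z=\varphi_*^\top\theta+\eta,\quad
\begin{bmatrix}v\\ \eta\end{bmatrix}=\Gamma\nu .
\end{equation}
Here $\Gamma$ is an unknown constant matrix. The vector $\nu$ consists of any finite number of sources that are uncorrelated with each other and with $\varphi_*$. All signals are bounded and have autocorrelations. A scalar autocorrelation is even, so $R_{\nu\nu}$ is even and $w=\eta-v^\top\theta$ satisfies \textbf{A2}. The powers and spectra of the sources are arbitrary.

We seek an online law with a window length $T$ such that, for all large $T$, the error $\tilde\theta=\hat\theta-\theta$ satisfies
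\begin{equation}\label{goal}
\limsup_{t\to\infty}\|\tilde\theta(t)\|\le\varepsilon(T),\quad
\lim_{T\to\infty}\varepsilon(T)=0,
\end{equation}
and we want it to use as few filters as possible.

\section{Main result}

The design rests on one identity.

\begin{lem}\label{l1}
If $a,b$ are bounded and $R_{ab}$ exists, then
\begin{equation}\label{key}
\begin{aligned}
\langle a_f&(b-b_f)^\top\rangle=\tfrac12\langle a_fb^\top-ab_f^\top\rangle\\
&=\frac\alpha2\int_0^\infty e^{-\alpha\tau}\big[R_{ab}(-\tau)-R_{ab}(\tau)\big]d\tau .
\end{aligned}
\end{equation}
\end{lem}

Thus under \textbf{A2} the whole vector $\varphi_f(w-w_f)$ has zero mean, whatever the mean of $\varphi(w-w_f)$ is. The price is that the matrix
\[
K(\alpha):=\langle\varphi_f(\varphi-\varphi_f)^\top\rangle,
\]
which multiplies $\theta$, is skew-symmetric. It is singular for every odd $n$, so we allow several filters.

Take distinct $\alpha_1,\dots,\alpha_q>0$, write $a_{[j]}=\frac{\alpha_j}{s+\alpha_j}[a]$, and define the extension
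\begin{equation}\label{ext}
\begin{aligned}
\Psi_j(t)&=\frac1T\int_{t-T}^t\varphi_{[j]}(\varphi-\varphi_{[j]})^\top d\tau,\\
Y_j(t)&=\frac1T\int_{t-T}^t\varphi_{[j]}(z-z_{[j]})\,d\tau .
\end{aligned}
\end{equation}
Let $\Psi$, $Y$ and $\mathcal K$ be the vertical stacks of $\Psi_j$, $Y_j$ and $K(\alpha_j)$. The mixing step and the estimation law are
\begin{equation}\label{law}
\begin{gathered}
\Delta=\det\{\Psi^\top\Psi\},\quad
\mathcal Y=\adj\{\Psi^\top\Psi\}\Psi^\top Y,\\
\dot{\hat\theta}=-\gamma\big(\Delta\hat\theta-\mathcal Y\big),\quad\gamma>0 .
\end{gathered}
\end{equation}

\begin{thm}\label{t1}
Let \textbf{A1} and \textbf{A2} hold. If
\begin{equation}\label{rank}
\rank\mathcal K=n,
\end{equation}
then \eqref{law} achieves \eqref{goal} for every $\gamma>0$. Moreover, exactly one of the following is true:
\begin{enumerate}
\item[a)] \eqref{rank} holds with $q=n-1$ for almost all $\alpha_1,\dots,\alpha_q$;
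\item[b)] the same signals $\varphi,z$ satisfy \eqref{lre}, \textbf{A1} and \textbf{A2} with another parameter vector, so $\theta$ is not identifiable.
\end{enumerate}
\end{thm}

\emph{Appendix A contains the proofs of Lemma~\ref{l1} and Theorem~\ref{t1}.}

\textbf{Remark 1.} Convergence uses only that the perturbation in each row of $Y=\Psi\theta+W$ has zero mean and that the mean of $\Psi$ has full column rank. So rows that violate \textbf{A2} may be deleted, and rows generated by independent elements, as in \citet{src}, may be added. Neither \textbf{A2} nor independence of half of $\varphi$ implies the other.

To find the number of filters, consider \eqref{eiv} with
\begin{equation}\label{harm}
\varphi_*(t)=\sum_{k=1}^N\rho_k\big(a_k\cos\omega_kt+b_k\sin\omega_kt\big),
\end{equation}
where $\rho_k>0$, the $\omega_k>0$ are distinct, and each $P_k=\spn\{a_k,b_k\}\subset\mathbb R^n$ is a plane. A harmonic with collinear $a_k,b_k$ can be counted among the sources $\nu$. None of these quantities is used by the estimator.

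The noise contributes an even term to $R_{\varphi\varphi}$. Hence, with $J_k=a_kb_k^\top-b_ka_k^\top$,
\[
R_{\varphi\varphi}(-\tau)-R_{\varphi\varphi}(\tau)=\sum_k\rho_k^2J_k\sin\omega_k\tau ,
\]
and \eqref{key} gives
\begin{equation}\label{K}
K(\alpha)=\sum_{k=1}^N\frac{\rho_k^2\,\alpha\,\omega_k}{2(\alpha^2+\omega_k^2)}J_k .
\end{equation}

The extension \eqref{ext} discards most products of the available signals, so it is natural to ask whether they could replace a filter. Let $\chi=[\varphi^\top\ z]^\top$, $\chi_{[0]}=\chi$, and let $G$ be the \emph{mean Gram matrix}, with blocks $G_{ij}=\langle\chi_{[i]}\chi_{[j]}^\top\rangle$, $0\le i,j\le q$.

\begin{thm}\label{t2}
Fix the regressor \eqref{harm} and the filters. If \eqref{rank} holds, then $G$ determines $\theta$ for all noises of the form \eqref{eiv}. If $\mathcal K\xi=0$, then for every $\theta$ there are two such noises for which the parameters $\theta$ and $\theta+\xi$ produce the same $G$.
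\end{thm}

\emph{The proof is in Appendix B.}

It remains to decide when \eqref{rank} holds. For a subspace $X\subset\mathbb R^n$ put
\[
\begin{gathered}
\mathcal JX=\sum_kJ_kX,\qquad
\mathcal J_qX=\sum_k\mathbf v_k\otimes J_kX,\\
\mathbf v_k=\begin{bmatrix}1&\omega_k^2&\cdots&\omega_k^{2q-2}\end{bmatrix}^\top .
\end{gathered}
\]
These are subspaces of $\mathbb R^n$ and $\mathbb R^{qn}$, respectively.

\begin{thm}\label{t3}
Consider \eqref{eiv}, \eqref{harm} with fixed $a_k,b_k$ and any distinct $\alpha_j>0$.
\begin{enumerate}
\item[\textbf{S1)}] Let $q=1$. If $\mathbb R^n$ is the direct sum of some of the planes $P_k$, then \eqref{rank} holds for any distinct frequencies and almost all amplitudes. Otherwise it never holds.
\item[\textbf{S2)}] Let $q\ge2$. For any distinct frequencies and almost all amplitudes,
\begin{equation}\label{hall1}
\dim\ker\mathcal K=\max_X\{\dim X-\dim\mathcal J_qX\}.
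\end{equation}
\item[\textbf{S3)}] Let $q\ge2$. For almost all frequencies and amplitudes,
\begin{equation}\label{hall2}
\dim\ker\mathcal K=\max_X\{\dim X-q\dim\mathcal JX\}.
\end{equation}
\end{enumerate}
In the exceptional cases, \eqref{hall1} and \eqref{hall2} hold with $\ge$.
\end{thm}

\emph{The proof is in Appendix C.}

The lower bounds in \eqref{hall1} and \eqref{hall2} simply count equations: the directions in $X$ cannot be resolved if they affect fewer than $\dim X$ independent equations. The content of the theorem is that, from the second filter on, skew-symmetry creates no further obstruction. Theorems~\ref{t1}, \ref{t2} and \ref{t3} together give:

\begin{cor}\label{c1}
Let the planes $P_k$ span $\mathbb R^n$, and fix distinct $\alpha_1,\alpha_2,\ldots>0$. For almost all amplitudes and frequencies, the least $q$ for which $G$ determines $\theta$ under all noises \eqref{eiv} is $q_*=1$ if $\mathbb R^n$ is the direct sum of some of the $P_k$, and otherwise
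\begin{equation}\label{qstar}
q_*=\max\Big\{2,\ \max_{X\ne0}\Big\lceil\frac{\dim X}{\dim\mathcal JX}\Big\rceil\Big\}.
\end{equation}
With $q_*$ filters the law \eqref{law} achieves \eqref{goal}.
\end{cor}

For regressors generated by a single-input plant, genericity can be dispensed with. Let
\[
\dot x=Ax+Bu,\quad x(t)\in\mathbb R^{n_x},\quad n=n_x+1,
\]
and let $y=[x^\top\ u]^\top+v$ be measured. The $i$th row $\theta^\top$ of $[A\ B]$ satisfies \eqref{lre} with
\begin{equation}\label{plant}
z=\tfrac{s}{s+\alpha_0}[y_i],\quad\varphi=\tfrac1{s+\alpha_0}[y],\quad\alpha_0>0 .
\end{equation}
The noise $v_i$ enters $z$ and $\varphi_i$ in quadrature, so \textbf{A2} may fail for this one element.

\begin{thm}\label{t4}
Assume that:
\begin{enumerate}
\item[\textbf{C1)}] $n_x\ge2$, $A$ is Hurwitz and $(A,B)$ is controllable;
\item[\textbf{C2)}] $u$ is a sum of $N\ge\lfloor n_x/2\rfloor+2$ nonzero sinusoids of distinct positive frequencies;
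\item[\textbf{C3)}] $v_1,\dots,v_n$ are bounded, have autocorrelations, and are uncorrelated with each other and with $u$.
\end{enumerate}
Take $q=4$ and any distinct $\alpha_j>0$. Then, for each $i\le n_x$, the law \eqref{law} applied to \eqref{plant}, with row $i$ deleted from every $\Psi_j$ and $Y_j$, achieves \eqref{goal}.
\end{thm}

\emph{The proof is in Appendix D.}

Identifiability of such a plant could also be read from ratios of cross-spectra. The point of Theorem~\ref{t4} is that four fixed filters are enough, whatever the order, the input frequencies and the noise spectra.

\section{Examples}

The examples are computed in closed form. No simulations are reported.

\textbf{1) No independent element.} Let
\[
\varphi=\begin{bmatrix}\cos t+\cos2t\\ \sin t+\cos3t\end{bmatrix},\quad
z=\theta_1\cos t+\theta_2\sin t,
\]
with $\theta_1\theta_2\ne0$. Then $R_{\varphi w}(\tau)=-\frac12[\theta_1\cos2\tau\ \ \theta_2\cos3\tau]^\top$. No nonzero combination of the elements of $\varphi$ is uncorrelated with $w$, and least squares converges to $\theta/2$. However, $K(1)=\frac14(e_1e_2^\top-e_2e_1^\top)$ is invertible, so one filter removes the bias.

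\textbf{2) The bound $n-1$ is sharp.} Let $a_k=e_1$ and $b_k=e_{k+1}$ for $k=1,\dots,n-1$. For $X=e_1^\perp$ we have $\mathcal JX=\spn\{e_1\}$, so $n-1$ filters are necessary. Since the planes span $\mathbb R^n$, case a) of Theorem~\ref{t1} applies.

\textbf{3) One filter is exceptional even for even $n$.} In $\mathbb R^3\oplus\mathbb R^3$ take the three coordinate planes of each summand. If $X_1,X_2$ are the projections of $X$ onto the summands, then $\mathcal JX=\mathcal JX_1\oplus\mathcal JX_2$ and $\dim\mathcal JX_i\ge\dim X_i$. The dimension count therefore allows $q=1$. But $K(\alpha)$ consists of two singular $3\times3$ blocks, and $q_*=2$.

\textbf{4) Special frequencies matter.} Let $n=6$, $a_k=e_1+\omega_k^2e_2$ and $b_k=e_{k+2}$ for $k=1,\dots,4$. For $X=\spn\{e_3,\dots,e_6\}$ we have $2\dim\mathcal JX=4$ but $\dim\mathcal J_2X=3$. Two filters thus fail for all amplitudes. With the same planes and almost any other frequencies, the four vectors $\mathbf v_k\otimes a_k$ are independent and two filters suffice.

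\section{Conclusion}

The filtered half of the duplicated regressor annihilates time-reversible perturbations, even when every regressor element is correlated with them. Almost any $n-1$ filters reach the identifiability limit of this class. For multiharmonic regressors with almost all amplitudes, the least number of filters is known exactly among rules based on the mean Gram matrix.

Disturbances that act through the plant dynamics or through feedback violate \textbf{A2} in general and are not covered. The exact count for regressors with continuous spectra remains open.

\appendix

\section{Proofs of Lemma~\ref{l1} and Theorem~\ref{t1}}

\emph{The identity.} For an integrable impulse response $h$,
\begin{equation}\label{swap}
\langle(h*a)b^\top\rangle=\int_0^\infty h(\tau)R_{ab}(-\tau)\,d\tau .
\end{equation}
Indeed, let $E_T(t,\tau)$ be the difference between the window average of $a(\cdot-\tau)b^\top$ and $R_{ab}(-\tau)$. It is uniformly bounded. By Fubini's theorem and Fatou's lemma, the upper limit in $t$ of the averaging error in \eqref{swap} is at most
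\[
\int_0^\infty|h(\tau)|\limsup_{t\to\infty}\|E_T(t,\tau)\|\,d\tau .
\]
This tends to zero as $T\to\infty$ by dominated convergence. The filter equations give
\[
a_f(b-b_f)^\top=\tfrac12(a_fb^\top-ab_f^\top)+\tfrac1{2\alpha}\tfrac{d}{dt}(a_fb_f^\top).
\]
The last term has zero mean, and \eqref{swap} with $h(\tau)=\alpha e^{-\alpha\tau}$ yields \eqref{key}.

\emph{Convergence.} Put $W=Y-\Psi\theta$. Up to decaying terms, its blocks are the window averages of $\varphi_{[j]}(w-w_{[j]})$. By Lemma~\ref{l1} and \textbf{A2}, both
\[
\delta_1(T)=\limsup_{t\to\infty}\|\Psi-\mathcal K\|,\quad
\delta_2(T)=\limsup_{t\to\infty}\|W\|
\]
tend to zero as $T\to\infty$. Let $\sigma>0$ be the least singular value of $\mathcal K$, and let $\delta_1(T)<\sigma$. For large $t$ the scalar $\Delta$ is then bounded below by a positive constant, and
\[
\dot{\tilde\theta}=-\gamma\Delta\big(\tilde\theta-(\Psi^\top\Psi)^{-1}\Psi^\top W\big).
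\]
Variation of constants gives \eqref{goal} with $\varepsilon=\delta_2/(\sigma-\delta_1)$.

\emph{The alternative.} Let $X_\infty=\bigcap_{\alpha>0}\ker K(\alpha)$. Replacing $\theta$ by $\theta+\xi$ replaces $R_{\varphi w}$ by $R_{\varphi w}-R_{\varphi\varphi}\xi$. By \eqref{key} and uniqueness of the Laplace transform, this function is even almost everywhere if and only if $\xi\in X_\infty$. So b) is equivalent to $X_\infty\ne0$, which excludes a).

Let $X_\infty=0$. Some $K(\alpha_1)$ is nonzero and, being skew-symmetric, has rank at least two. As long as the common kernel of the chosen matrices is nonzero, a further value of $\alpha$ reduces its dimension. Hence \eqref{rank} holds for some $n-1$ values. The minors of $\mathcal K$ are real analytic on $(0,\infty)^{n-1}$ by \eqref{key}, so a) follows. \hfill$\square$

\section{Proof of Theorem~\ref{t2}}

The matrices $K(\alpha_j)$ and the vectors $\langle\varphi_{[j]}(z-z_{[j]})\rangle=K(\alpha_j)\theta$ are linear functions of $G$. This proves the first claim.

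For $i,j\ge1$, the mean of $\frac{d}{dt}(\chi_{[i]}\chi_{[j]}^\top)$ is zero, that is,
\[
(\alpha_i+\alpha_j)G_{ij}=\alpha_iG_{0j}+\alpha_jG_{i0}.
\]
It therefore suffices to match the blocks $G_{j0}$, $0\le j\le q$.

Start with the noise-free signals $\chi=C\varphi_*$ and $\chi'=C'\varphi_*$, where $C=[I_n\ \theta]^\top$ and $C'=C+e_{n+1}\xi^\top$. By \eqref{key}, for $j\ge1$ the skew-symmetric parts of $G_{j0}$ and $G'_{j0}$ are $CK(\alpha_j)C^\top$ and $C'K(\alpha_j)C'^\top$. They are equal because $K(\alpha_j)\xi=0$ and $\xi^\top K(\alpha_j)=0$. Thus all differences $G'_{j0}-G_{j0}$ are symmetric. Choose vectors $g_l$ such that the matrices $g_lg_l^\top$ form a basis of the symmetric matrices, and write
\[
G'_{j0}-G_{j0}=\sum_l d_{jl}\,g_lg_l^\top,\quad j=0,\dots,q .
\]

Adding $\sqrt{2p}\,g_l\cos\varpi t$ to $\chi$ at a new frequency $\varpi$ adds $p\,\beta_j(\varpi)g_lg_l^\top$ to $G_{j0}$, where
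\[
\beta_0=1,\quad\beta_j(\varpi)=\alpha_j^2/(\alpha_j^2+\varpi^2).
\]
A nontrivial combination of $\beta_0,\dots,\beta_q$ has a nonzero numerator of degree at most $q$ in $\varpi^2$. Hence the matrix $[\beta_j(\varpi_m)]$ is invertible for any $q+1$ distinct positive frequencies.

Choose frequencies $\varpi_{lm}>0$, $m=0,\dots,q$, distinct from each other and from the $\omega_k$. Solve $d_{jl}=\sum_mp_{lm}\beta_j(\varpi_{lm})$ for $p_{lm}$. Add $\sqrt{2|p_{lm}|}\,g_l\cos\varpi_{lm}t$ to $\chi$ if $p_{lm}>0$, and to $\chi'$ if $p_{lm}<0$. Both resulting noises have the form \eqref{eiv}, and the two Gram matrices now coincide. \hfill$\square$

\section{Proof of Theorem~\ref{t3}}

For $\mu\in\mathbb R^N$ put $S(\mu)=\sum_k\mu_kJ_k$. A polynomial matrix has its maximal rank outside a proper algebraic set. We use two published results.

\textbf{F1} \citep{lov79}. The maximal rank of $S(\mu)$ is twice the largest number of planes $P_k$ whose sum is direct.

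\textbf{F2} (the linear form of Edmonds' matroid intersection theorem; see \citealp{lov89}). For vectors $h_k$ and linear functionals $r_k$, the maximal rank of $\sum_k\mu_kh_kr_k$ is
\[
\min_I\big(\rank\{h_k:k\in I\}+\rank\{r_k:k\notin I\}\big).
\]

\emph{Step 1: reduction.} Put
\begin{equation}\label{mu}
\lambda_k=\omega_k^2,\quad
\mu_k=\frac{\rho_k^2\omega_k}{2\prod_{j=1}^q(\alpha_j^2+\lambda_k)} .
\end{equation}
This change of variables preserves null sets, both jointly and for fixed frequencies. Products of vectors in $\mathbb R^N$ are taken elementwise. The polynomials $\prod_{l\ne j}(\alpha_l^2+\lambda)$, $j=1,\dots,q$, form a basis of the polynomials of degree less than $q$. So, by \eqref{K},
\begin{equation}\label{span}
\spn\{K(\alpha_j)\}_j=\{S(g(\lambda)\mu):\deg g<q\}.
\end{equation}
For $q=1$, \textbf{F1} now gives \textbf{S1}. In general $\ker\mathcal K=\ker M$, where $M=\sum_k\mu_k\mathbf v_k\otimes J_k$. Since
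\[
MX\subset\mathcal J_qX\subset\mathbb R^q\otimes\mathcal JX,
\]
the inequalities $\ge$ in \eqref{hall1} and \eqref{hall2} always hold. From now on $q\ge2$.

\emph{Step 2: every plane meets the generic image.} Let $O_1$ be the set where $S(\mu)$ has its maximal rank $r$, and put $V(\mu)=\im S(\mu)=(\ker S(\mu))^\perp$. Fix $\mu\in O_1$. In an orthonormal basis adapted to the kernel, $S(\mu)=\mathrm{diag}(0,S')$ with $S'$ invertible. For small $\epsilon$ the matrix $S(\mu)+\epsilon J_k$ still has rank $r$, so its Schur complement vanishes. The term of order $\epsilon$ gives $\zeta^\top J_k\xi=0$ for all $\xi,\zeta\in\ker S(\mu)$. This means that $a_k^\top$ and $b_k^\top$ are linearly dependent on the kernel, that is,
\begin{equation}\label{meet}
P_k\cap V(\mu)\ne0\quad\text{for all }\mu\in O_1 .
\end{equation}

\emph{Step 3: the effect of the second filter.} Call the index $k$ \emph{pinned} if one nonzero vector $h_k\in P_k$ lies in $V(\mu)$ for all $\mu\in O_1$. This notion does not involve the frequencies.

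Fix distinct $\lambda_k$. Let $O\subset O_1$ be the set where all $\mu_k\ne0$ and the matrices
\[
[S(\mu)\ \ S(\lambda\mu)],\quad[S(\mu)\ \ S(\lambda\mu)\ \ a_k\ \ b_k],\quad k\le N,
\]
have their maximal ranks. Its complement is a proper algebraic set. We claim that if $k$ is not pinned, then
\begin{equation}\label{inside}
P_k\subset V(\mu)+V(\lambda\mu)\quad\text{for all }\mu\in O .
\end{equation}

Suppose that this inclusion fails at one point of $O$. By the definition of $O$, it fails at every point. Then \eqref{meet} shows that
\[
\ell(\mu):=P_k\cap V(\mu)=P_k\cap\big(V(\mu)+V(\lambda\mu)\big)
\]
is a line for every $\mu\in O$. For real $c$ we have $V((\lambda-c)\mu)\subset V(\mu)+V(\lambda\mu)$. Therefore
\begin{equation}\label{inv}
\ell((\lambda-c)\mu)=\ell(\mu)\quad\text{if }\mu,\ (\lambda-c)\mu\in O .
\end{equation}

Take distinct numbers $c_1^0,\dots,c_N^0$, none equal to any of $\lambda_1,\dots,\lambda_N$, and define
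\[
\mu^{(m)}(c)=\mu\prod_{l\le m}(\lambda-c_l),\quad m=0,\dots,N .
\]
Each $\mu^{(m)}(c^0)$ is an invertible linear function of $\mu$. So we can fix $\mu$ such that all of them lie in $O$. The same then holds for $c$ near $c^0$, and \eqref{inv} gives $\ell(\mu^{(N)}(c))=\ell(\mu)$.

The map $c\mapsto\mu^{(N)}(c)$ is a local diffeomorphism at $c^0$. Indeed, simple roots are local coordinates on monic polynomials of degree $N$, and so are the values at the $N$ distinct points $\lambda_1,\dots,\lambda_N$. Hence $\ell$ equals a fixed line $\spn\{h\}$ on a nonempty open set. All minors of order $r+1$ of $[S(\mu)\ \ h]$ vanish on that set, and so they vanish identically. Thus $h\in V(\mu)$ throughout $O_1$, and $k$ is pinned. This proves \eqref{inside}.

\emph{Step 4: restriction to rank one.} Let $U$ be the subspace orthogonal to $h_k$ for every pinned $k$ and to $P_k$ for every other $k$. It depends on neither $\mu$ nor $\lambda$. A vector of $\ker M$ is orthogonal to $V(\mu)+V(\lambda\mu)$, so by Step 3
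\[
\ker M\subset U\quad\text{for }\mu\in O .
\]
For pinned $k$, write $J_k=h_k\tilde b_k^\top-\tilde b_kh_k^\top$ with a suitable $\tilde b_k\in P_k$. On $U$ this gives $J_k=h_kr_k$, where $r_k$ is the restriction of $\tilde b_k^\top$. For the other indices $J_k$ vanishes on $U$, and we set $h_k=0$, $r_k=0$. Then
\begin{equation}\label{one}
M|_U=\sum_k\mu_k(\mathbf v_k\otimes h_k)\,r_k .
\end{equation}
For an index set $I$, put $X_I=\{\xi\in U:r_k\xi=0\text{ for }k\notin I\}$. By \textbf{F2}, there is $I$ such that for almost all $\mu$
\[
\dim\ker M=\dim X_I-\rank\{\mathbf v_k\otimes h_k:k\in I\}.
\]
The vectors on the right span a space containing $\mathcal J_qX_I$. This gives $\le$ in \eqref{hall1} and proves \textbf{S2}.

\emph{Step 5: generic frequencies.} Replace $\mu_k\mathbf v_k$ in \eqref{one} by a free vector $t_k\in\mathbb R^q$. Each minor is affine in each $t_k$ separately, because $t_k$ enters through a rank-one term with the fixed row $r_k$. The set
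\[
\{\mu[1\ \lambda\ \cdots\ \lambda^{q-1}]^\top:\ \mu,\lambda>0\}
\]
has affine hull $\mathbb R^q$. So a minor that vanishes for all amplitudes and frequencies vanishes for all $t_k$. Hence, for almost all $(\mu,\lambda)$, the rank of \eqref{one} is the maximal rank of $\sum_{j,k}t_{kj}(e_j\otimes h_k)r_k$.

Apply \textbf{F2} to this sum. Let $I'$ be a minimizing set of pairs $(j,k)$, and let $I$ consist of those $k$ for which all $q$ pairs $(j,k)$ lie in $I'$. The maximal rank is at least
\[
q\rank\{h_k:k\in I\}+\rank\{r_k:k\notin I\}.
\]
Also $\mathcal JX_I\subset\spn\{h_k:k\in I\}$. By Step 4 and Fubini's theorem, $\ker M\subset U$ for almost all $(\mu,\lambda)$. For almost all of them, therefore,
\[
\dim\ker M\le\dim X_I-q\dim\mathcal JX_I ,
\]
which proves \textbf{S3}. \hfill$\square$

\section{Proof of Theorem~\ref{t4}}

\emph{Step 1: the retained rows.} Let $\bar v=\frac1{s+\alpha_0}[v]$. Up to decaying terms, $w=\dot{\bar v}_i-\theta^\top\bar v$. By \textbf{C1}--\textbf{C3} and \eqref{swap}, all correlations exist. For $l\ne i$ we get $R_{\varphi_lw}=-\theta_lR_{\bar v_l\bar v_l}$, which is even. The matrix $R_{\bar v\bar v}$ is even as well, so \eqref{K} holds. By Remark 1, it remains to show that
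\begin{equation}\label{need}
K(\alpha_j)\xi\in\spn\{e_i\},\quad j=1,\dots,4,
\end{equation}
implies $\xi=0$.

\emph{Step 2: polynomial form.} The transfer function from $u$ to $\varphi$ is $Q(s)/D(s)$, where
\[
Q=\begin{bmatrix}\adj\{sI-A\}B\\ \det\{sI-A\}\end{bmatrix},\quad
D=(s+\alpha_0)\det\{sI-A\}.
\]
By controllability, the entries of $Q$ form a basis of the polynomials of degree at most $n_x$. Write
\[
\xi^\top Q(\mathrm i\omega)=\xi_e(\omega^2)+\mathrm i\omega\,\xi_o(\omega^2).
\]
Then $\xi\mapsto(\xi_e,\xi_o)$ is a bijection onto the pairs of real polynomials with $\deg\xi_e\le\lfloor n_x/2\rfloor$ and $\deg\xi_o\le\lceil n_x/2\rceil-1$.

Let $\rho_k$ be the amplitudes of $u$. Up to a factor of modulus one, $a_k-\mathrm ib_k=Q(\mathrm i\omega_k)/D(\mathrm i\omega_k)$, and hence
\[
\zeta^\top J_k\xi=\frac{\omega_k}{|D(\mathrm i\omega_k)|^2}\,(\zeta_o\xi_e-\zeta_e\xi_o)(\lambda_k).
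\]
Define $L(f)=\sum_k\mu_k\omega_k|D(\mathrm i\omega_k)|^{-2}f(\lambda_k)$, with $\mu_k$ from \eqref{mu}. All its weights are positive. By \eqref{span}, condition \eqref{need} provides a linear functional $\kappa$ such that
\begin{equation}\label{bil}
L\big(g\,(\zeta_o\xi_e-\zeta_e\xi_o)\big)=\kappa(g)\,e_i^\top\zeta
\end{equation}
for all $\zeta\in\mathbb R^n$ and all $g$ with $\deg g\le3$.

\emph{Step 3: a Hankel argument.} Let $m\ge2$, let $p$ be a polynomial with $\deg p\le\min\{m,N-2\}$, and put $s_l=L(\lambda^lp)$. We claim that if the $4\times m$ Hankel matrix with entries $s_0,\dots,s_{m+2}$ has rank at most one, then $p=0$.

The vanishing of the $2\times2$ minors leaves two cases. If $s_0=0$, then $s_l^2=s_{l-1}s_{l+1}$ gives $s_0=\dots=s_{m+1}=0$, so $L(p^2)=0$. If $s_0\ne0$, then $s_l=s_0c^l$ for some real $c$ and all $l\le m+2$. In that case $L((\lambda-c)fp)=0$ whenever $\deg f\le m+1$, and the choice $f=(\lambda-c)p$ gives $L((\lambda-c)^2p^2)=0$. In both cases $p$ vanishes at no fewer than $N-1$ of the points $\lambda_k$, so $p=0$.

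\emph{Step 4: conclusion.} Set $\zeta_e=0$, and then $\zeta_o=0$, in \eqref{bil}. This shows that the bilinear forms
\[
(g,\zeta_o)\mapsto L(g\zeta_o\xi_e),\quad(g,\zeta_e)\mapsto L(g\zeta_e\xi_o)
\]
have rank at most one.

If $n_x\ge3$, then by \textbf{C2} Step 3 applies with $m=\lceil n_x/2\rceil$ to both $p=\xi_e$ and $p=\xi_o$. Hence $\xi=0$.

If $n_x=2$, Step 3 applies with $m=2$ to $p=\xi_o$, so $\xi_o=0$. Now take $\zeta=e_n$, for which $e_i^\top\zeta=0$ and $\zeta_o=-\operatorname{tr}A\ne0$. Equation \eqref{bil} with $g=\xi_e$ gives $L(\xi_e^2)=0$, so $\xi_e=0$ as well. \hfill$\square$

\end{document}
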